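# Iterated Reduction and $p$-Factor Optimality Conditions for Degenerate Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A reduction procedure for degenerate inequality constraints is proposed. It acts on their Taylor polynomials of degree $p$. Each step requires a flatness condition, which is automatic at the first step. Every regular system obtained along a critical direction is shown to give a linear $p$-factor multiplier rule along a corresponding arc. The result contains the first-order rule for 2-regular inequalities and the rule for completely degenerate blocks of constraints. For every $p\ge3$, it also applies to problems in which the rule along a ray is false. If all branches of the procedure can be completed, the problem is equivalent to a family of regular ones. For systems that are not regular but are met by a feasible sequence, an asymptotic rule is proved.

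We study the problem
$$\text{minimize } f(x),\quad x\in S=\{x\in\mathbb R^n\mid g(x)\le0\},\tag{1}$$
where $g=(g_1,\dots,g_m)$, at a point $x^*$ where the Mangasarian–Fromovitz constraint qualification (MFCQ) may fail. Using the theory of $p$-regularity (see [2]), Brezhneva and Tret'yakov [1] stated multiplier rules built from the vectors $g_i^{(k)}(x^*)[h]^{k-1}$, where $h$ is a critical direction. Their Theorem 1 concerns $p=2$ and postulates certain feasible curves. Their Theorem 3 concerns constraints arranged in blocks by order of degeneracy.

The case $p=2$ is well understood without block structure [3, 4]. For $p\ge3$, the rules known to us require a special form of degeneracy [1, 5], use directions that are critical to higher order [6], or assert stationarity along an unspecified sequence [7, 8]. Theorem 1 below needs no block structure and only first-order criticality. It gives a linear system for the multipliers on *every* arc that the reduction produces. The reduction can get stuck when $p\ge3$, and Example 3 shows that some restriction is necessary.

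The substitution used in the reduction is a real version of Néron's blow-up [9]. Its center is chosen as in facial reduction [10], and flatness is a weakened form of the constant rank condition of [11]. For equations, related expansions along arcs appear in [6, 12].

## 1. REDUCTION OF DEGENERATE CONSTRAINTS TO REGULAR ONES

Inactive constraints are discarded, so $g(x^*)=0$. Fix $p\ge1$. Let $g\in C^p$, and let $P$ be its Taylor polynomial of degree $p$ at $x^*$. Let $f$ be differentiable at $x^*$, and put $v=f'(x^*)$. Denote by $T$ the contingent cone to $S$ at $x^*$. At a local minimizer, $\langle v,\cdot\rangle\ge0$ on $T$.

Fix $h$ with $g'(x^*)h\le0$. We construct *charts along $h$*. Each consists of integers $1\le k_i\le p$ and of mappings $\varphi,G$, analytic near $(0,0)\in\mathbb R\times\mathbb R^n$, such that $\varphi(0,0)=0$, $G(0,0)\le0$, and
$$P_i(X(t,u))=t^{k_i}G_i(t,u),\qquad X(t,u)=x^*+t\,(h+\varphi(t,u)).\tag{2}$$
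By Taylor's formula, uniformly in $u$ near $0$ as $t\downarrow0$,
$$\widehat G_i(t,u):=t^{-k_i}g_i(X(t,u))=G_i(t,u)+o(t^{p-k_i}).\tag{3}$$
The same estimate holds for the gradients in $u$, because $g'-P'=o(\|x-x^*\|^{p-1})$ and $X_u=O(t)$.

The *initial chart* has $\varphi(t,u)=u$ and all $k_i=1$. For any chart, put
$$A=\{i\mid G_i(0,0)=0\},\qquad a_i=\nabla_uG_i(0,0).$$

**Definition 1.** A nonempty set $E\subset A$ is *balanced* if $\sum_{i\in E}\mu_ia_i=0$ for some numbers $\mu_i>0$. A chart is *regular* if it has no balanced set.

By Gordan's theorem, a chart is regular exactly when some $\xi$ satisfies $\langle a_i,\xi\rangle<0$ for all $i\in A$.

Let $E$ be balanced. Choose $B\subset E$ indexing a basis of $\operatorname{span}\{a_i\mid i\in E\}$, and put $r=|B|\ge0$. Choose a linear map $L:\mathbb R^n\to\mathbb R^{n-r}$ whose rows complete this basis. Then
$$t,\qquad Y=(G_j(t,u))_{j\in B},\qquad z=Lu$$
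are analytic coordinates near the origin. Write $u=U(t,Y,z)$ and $\bar G_i(t,Y,z)=G_i(t,U(t,Y,z))$.

For $i\in E$, the gradient of $\bar G_i$ in $(Y,z)$ at the origin has the form $(c_i,0)$. The vectors $c_i$ span $\mathbb R^r$ and satisfy a relation with positive coefficients. Hence they generate $\mathbb R^r$ as a cone, and for some $\kappa>0$,
$$\max_{i\in E}\langle c_i,Y\rangle\ge\kappa\|Y\|,\qquad Y\in\mathbb R^r.\tag{4}$$

**Definition 2.** A balanced set $E$ is *flat* if $\bar G_i(0,0,z)\equiv0$ for all $i\in E$. It is *admissible* if it is flat and $k_i<p$ for all $i\in E$.

In the initial chart, $G(0,\cdot)$ is affine, so every balanced set is flat.

Given an admissible $E$ and $w\in\mathbb R^r$, introduce the variables $u^+=(y,z)$ by the substitution $Y=t(w+y)$. Put
$$\begin{aligned}
\varphi^+(t,y,z)&=\varphi\bigl(t,U(t,t(w+y),z)\bigr),\\
G_i^+(t,y,z)&=t^{-1}\bar G_i(t,t(w+y),z),& k_i^+&=k_i+1,&& i\in E,\\
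G_i^+(t,y,z)&=\bar G_i(t,t(w+y),z),& k_i^+&=k_i,&& i\notin E.
\end{aligned}$$
Flatness makes $G^+$ analytic, and (2) is preserved. The inequality $G^+(0,0)\le0$ holds exactly when $w$ lies in the possibly empty polytope
$$W=\{w\mid \partial_t\bar G_i(0,0,0)+\langle c_i,w\rangle\le0,\ i\in E\}.$$
Each $w\in W$ thus gives a *successor* of the chart. From now on, a chart means the initial chart or one obtained from it by finitely many such steps. There are at most $m(p-1)$ steps, and the construction uses only the derivatives of $g$ at $x^*$ up to order $p$.

A sequence $x_j$ *passes through* a chart if $x_j=X(t_j,u_j)$ with $t_j\downarrow0$ and $u_j\to0$.

**Lemma 1.** *If a sequence $x_j\in S$ passes through a chart with an admissible set $E$, then a subsequence passes through one of the corresponding successors.*

*Proof.* Let $(t_j,Y_j,z_j)$ be the coordinates of $x_j$. For $i\in E$, estimate (3) and $k_i<p$ give $\bar G_i(t_j,Y_j,z_j)\le o(t_j)$. By flatness,
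$$\bar G_i(t_j,Y_j,z_j)=\langle c_i,Y_j\rangle+o(\|Y_j\|)+O(t_j).$$
Hence $Y_j=O(t_j)$ by (4). Pass to a subsequence with $Y_j/t_j\to w$, and put $y_j=Y_j/t_j-w$. Then $G_i^+(t_j,y_j,z_j)\le o(1)$ for $i\in E$, so $w\in W$. ∎

With a chart we associate the arc
$$\gamma(t)=X(t,0)=x^*+th+t^2h_2+\cdots$$
and the Taylor coefficients $D_0,\dots,D_{p-1}$ of $g'(\gamma(t))$. They coincide with those of $P'(\gamma(t))$. The first three are
$$D_0=g'(x^*),\qquad D_1=g''(x^*)h,\qquad D_2=g''(x^*)h_2+\tfrac12g'''(x^*)[h]^2.$$
We also define
$$I_k=\{i\mid k_i>k\}\cup\{i\in A\mid k_i=k\},\qquad k=1,\dots,p.$$
Then $g_i(\gamma(t))=o(t^k)$ for $i\in I_k$, and $I_1=\{i\mid\langle g_i'(x^*),h\rangle=0\}$ in every chart.

*Multipliers* are a number $\lambda_0\ge0$ and vectors $\lambda^1,\dots,\lambda^p\in\mathbb R^m_+$, with $\lambda^k$ supported in $I_k$. We call the components $\lambda_i^{k_i}$ *leading*. The $p$-factor Lagrange function of the chart is
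$$L_p(x,\lambda)=\lambda_0f(x)+\sum_{k=1}^p\sum_{i\in I_k}\frac{\lambda_i^k}{(k-1)!}\,\frac{d^{k-1}}{dt^{k-1}}\,g_i(x+\gamma(t)-x^*)\Big|_{t=0}.$$
The optimality conditions are the linear equations
$$L'_{p\,x}(x^*,\lambda)=\lambda_0f'(x^*)+\sum_{k=1}^pD_{k-1}^{\mathrm T}\lambda^k=0,\tag{5}$$
$$\sum_{k=j+1}^pD_{k-1-j}^{\mathrm T}\lambda^k=0,\qquad j=1,\dots,p-1.\tag{6}$$

Let $N$ be the polyhedral cone of all sums $\sum_kD_{k-1}^{\mathrm T}\lambda^k$ over multipliers satisfying (6). The next notion is adapted from [1, Definition 2].

**Definition 3.** A chart is *tangent regular* if, for each $\xi$ in the polar cone $N^\circ$, there are feasible points $x^*+\alpha h+\omega\xi+o(\omega)$ with $\alpha\downarrow0$, $0<\omega=o(\alpha)$, and $\alpha^2=o(\omega)$.

**Theorem 1.** *Let $x^*$ be a local minimizer of (1), let $f$ be differentiable at $x^*$, and let $g\in C^p$. Suppose that $g'(x^*)h\le0$ and $\langle f'(x^*),h\rangle=0$. Then the following assertions hold for every chart along $h$.*

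1. *There are multipliers satisfying (5), (6) such that $\lambda_0$ and the leading components are not all zero.*
2. *The chart is regular if and only if all such multipliers have $\lambda_0>0$. In particular, for a regular chart one can take $\lambda_0=1$.*
3. *One can also take $\lambda_0=1$ if $f\in C^2$ and the chart is tangent regular.*

The proof rests on transferring multipliers from a chart back to the original variables.

**Lemma 2.** *Let $\lambda_0\ge0$, and let $\nu\in\mathbb R^m_+$ be supported in $A$. Multipliers satisfying (5), (6), with this $\lambda_0$ and with $\lambda_i^{k_i}=\nu_i$ for all $i$, exist if and only if*
$$\lambda_0\varphi_u(0,0)^{\mathrm T}v+\sum_i\nu_ia_i=0.\tag{7}$$

*Proof.* Put $\lambda(t)=\sum_kt^{1-k}\lambda^k$. Comparing powers of $t$ shows that (5), (6) are equivalent to
$$\lambda_0v+P'(\gamma(t))^{\mathrm T}\lambda(t)\to0\quad\text{as }t\downarrow0.\tag{8}$$
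Differentiating (2) gives $\varphi_u^{\mathrm T}P_i'(X)=t^{k_i-1}\nabla_uG_i$. Also, $t^{k_i-1}\lambda_i(t)\to\lambda_i^{k_i}$. Multiplying (8) by $\varphi_u(t,0)^{\mathrm T}$ therefore yields (7).

Conversely, assume (7). We go backwards through the charts leading to the given one. In each of them, $\gamma(t)=X(t,u(t))$ for an analytic $u(t)$ with $u(0)=0$. For a chart of this chain with exponents $k_i'$, we construct functions
$$\ell_i(t)=\nu_it^{k_i'-k_i}+\sum_{0\le j<k_i-k_i'}\mu_{ij}t^{-j},\qquad\mu_{ij}\ge0,$$
such that the gradient in $u$ of
$$\mathcal L(t,u)=\lambda_0\langle v,\varphi(t,u)\rangle+\sum_i\ell_i(t)G_i(t,u)$$
tends to zero along $(t,u(t))$. In the last chart, $\ell=\nu$ works by (7).

Suppose that $\ell^+$ has been constructed for a successor determined by $E$ and $w$. First put $\ell_i=\ell_i^+/t$ for $i\in E$, and $\ell_i=\ell_i^+$ otherwise. Writing $\mathcal L$ in the coordinates $(t,Y,z)$, we have
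$$\mathcal L^+(t,y,z)=\mathcal L(t,t(w+y),z).$$
Thus, along the arc,
$$\nabla_z\mathcal L=\nabla_z\mathcal L^+\to0,\qquad\nabla_Y\mathcal L=t^{-1}\nabla_y\mathcal L^+.$$
Along the arc, $\nabla_y\mathcal L^+$ is meromorphic in $t$ and tends to zero. So $\nabla_Y\mathcal L$ has a finite limit $c\in\mathbb R^r$.

Choose $\mu_i\ge0$ with $\sum_{i\in E}\mu_ic_i=-c$, and add $\mu_i$ to $\ell_i$ for $i\in E$. The gradient of $\bar G_i$ tends to $(c_i,0)$, so the whole gradient of the new $\mathcal L$ in $(Y,z)$ tends to zero. The same is true of its gradient in $u$, since the coordinate change is nonsingular at the origin. The new $\ell_i$ have the required form.

In the initial chart, $\nabla_u\mathcal L=\lambda_0v+P'(X)^{\mathrm T}\ell$. Hence $\lambda(t)=\ell(t)$ satisfies (8). Its coefficients have the required signs, supports, and leading components. ∎

*Proof of Theorem 1.* If $u$ is small and $G(0,u)<0$, then $X(t,u)\in S$ for small $t>0$ by (3). Therefore
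$$G(0,u)<0\quad\Longrightarrow\quad h+\varphi(0,u)\in T.\tag{9}$$

Suppose that the chart is regular. Take any $\xi$ with $\langle a_i,\xi\rangle<0$ for $i\in A$. For small $\sigma>0$, implication (9) applies to $u=\sigma\xi$. Since $\langle v,h\rangle=0$, we get $\langle v,\varphi(0,\sigma\xi)\rangle\ge0$, and hence
$$\langle v,\varphi_u(0,0)\xi\rangle\ge0.$$
By regularity, these $\xi$ are dense in $\{\xi\mid\langle a_i,\xi\rangle\le0,\ i\in A\}$. Farkas' lemma gives (7) with $\lambda_0=1$.

By Definition 1, the chart fails to be regular exactly when (7) has a solution with $\lambda_0=0$ and $\nu\ne0$. Lemma 2 now proves assertions 1 and 2.

Under the hypotheses of assertion 3, Taylor's formula at the points of Definition 3 gives
$$0\le\omega\langle v,\xi\rangle+o(\omega)+O(\alpha^2).$$
Thus $\langle v,\xi\rangle\ge0$ on $N^\circ$, and $-v\in N^{\circ\circ}=N$. ∎

## 2. SPECIAL DEGENERATE CASES

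We give three conditions under which a regular chart exists. The first two recover earlier results. Derivatives of $g$ are taken at $x^*$ unless another argument is shown.

**Corollary.** *Under the assumptions of Theorem 1, each of the following conditions gives a regular chart along $h$, and hence (5), (6) with $\lambda_0=1$.*

(i) *We have $p=2$, and some $d$ satisfies $\langle g_i',d\rangle+\frac12g_i''[h]^2\le0$ for $i\in I_1$. For nonnegative $\lambda^1,\lambda^2$ supported in $I_1$, the equations*
$$g'^{\mathrm T}\lambda^2=0,\qquad g'^{\mathrm T}\lambda^1+(g''h)^{\mathrm T}\lambda^2=0$$
*imply $\lambda^2=0$.*

(ii) *For each $i$ there is $q_i\in\{1,\dots,p\}$ with $g_i^{(j)}=0$ for $j<q_i$ and $g_i^{(q_i)}[h]^{q_i}\le0$. Some $\xi$ satisfies $\langle g_i^{(q_i)}[h]^{q_i-1},\xi\rangle<0$ whenever $g_i^{(q_i)}[h]^{q_i}=0$.*

(iii) *We have $p\ge2$ and $I_1=\{1,\dots,l\}$. The vectors $g_1',\dots,g_{l-1}'$ are linearly independent, and $\sum_{i\le l}\mu_ig_i'=0$ with all $\mu_i>0$. The restriction of $P_l$ to the manifold $P_1=\dots=P_{l-1}=0$ begins at $x^*$ with a form $Q$ of degree $p$ on the tangent space, and $Q(h)=0$, $Q'(h)\ne0$.*

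*Proof.* (i) If the initial chart is regular, there is nothing to prove. Otherwise, let $E$ be the union of its balanced sets. This set is balanced and admissible.

Along $u=td$, the quotient $Y/t$ has a limit $w$, and
$$G_i(t,td)/t\to\langle g_i',d\rangle+\tfrac12g_i''[h]^2\le0,\qquad i\in E.$$
Hence $w\in W$. In the successor, take multipliers satisfying (5), (6) with $\lambda_0=0$. By hypothesis, $\lambda^2=0$. Then $g'^{\mathrm T}\lambda^1=0$, so $\lambda^1$ is supported in $E$, where $k_i=2$. All leading components vanish, and the successor is regular by Theorem 1.

(ii) Repeatedly take $E=\{i\mid k_i<q_i\}$ while this set is nonempty. For these indices $G_i(0,\cdot)\equiv0$, so $E$ is admissible and $r=0$. Taking $L$ to be the identity, we end with
$$\varphi=u,\qquad G_i(0,u)=g_i^{(q_i)}[h+u]^{q_i}/q_i!.$$
This chart is regular by hypothesis.

(iii) Constraints outside $I_1$ never belong to $A$. Use coordinates $\eta=(P_1,\dots,P_{l-1})$ and $\zeta=L(x-x^*)$, and identify the tangent space with the $\zeta$-space by $L$. Then
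$$P_l=\langle b(\eta,\zeta),\eta\rangle+Q(\zeta)+R(\zeta),$$
where $b$ and $R$ are analytic, $R(\zeta)=O(\|\zeta\|^{p+1})$, and $b(0)$ has negative components.

Repeat the step with $E=I_1$, $B=\{1,\dots,l-1\}$, and $w=0$, retaining the coordinates $z$. When the common exponent on $I_1$ is $k$,
$$(G_j)_{j\in B}=y,\qquad G_l=\langle b,y\rangle+t^{p-k}\bigl(Q(Lh+z)+O(t)\bigr).$$
For $k<p$, the set $E$ is admissible and $0\in W$. For $k=p$, the active gradients are linearly independent, so the chart is regular. ∎

Case (i) includes the first-order rule for 2-regular inequalities [3, 4]. In case (ii), the arc is the ray $x^*+th$, and (7) is the conclusion of [1, Theorem 3], with $g\in C^p$ in place of $C^{p+1}$.

For $f\in C^2$, Theorem 1 also covers the tangent 2-regular case of [1]. Suppose that the initial chart is not regular, and take $E$ as in the proof of (i). Definition 2 of [1] implies $h\in T$, so a successor exists by Lemma 1. That definition involves vectors $g_i'$ with $i\in I_1$, which lie in $N$, and vectors $(g''h)^{\mathrm T}\mu$, where $\mu\ge0$ is supported in $I_1$ and
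$$g'^{\mathrm T}\mu=0,\qquad\langle\mu,g''[h]^2\rangle=0.$$
Such a $\mu$ is supported in $E$, and $\sum_i\mu_iG_i^+(0,0)=\frac12\langle\mu,g''[h]^2\rangle=0$. So $\mu$ is supported in $I_2$, and $(g''h)^{\mathrm T}\mu\in N$. The successor is therefore tangent regular. Assertion 3 gives the expanded form of the conclusion of [1, Theorem 1], together with $g'^{\mathrm T}\lambda^2=0$.

In the following examples, $x^*=0$ and $h=e_1$. The first shows that arcs cannot be replaced by rays for any $p\ge3$.

**Example 1.** Let $p\ge3$, $x\in\mathbb R^4$, $f=-x_3$, and
$$g_1=x_2-x_1^{p-1},\qquad g_2=(x_4-1)g_1+x_1^{p-1}x_3,\qquad g_3=x_3-x_1.$$
Feasible points near $0$ satisfy $x_1^{p-1}x_3\le0$ and $x_3\le x_1$. Hence $x_3\le0$, and $0$ is a local minimizer.

Case (iii) applies with $I_1=\{1,2\}$ and $Q=x_1^{p-1}x_3$. The arc is $\gamma(t)=(t,t^{p-1},0,0)$, and
$$g_1'(\gamma(t))+g_2'(\gamma(t))=t^{p-1}e_3.$$
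So (5), (6) hold with $\lambda_0=\lambda_1^p=\lambda_2^p=1$ and all other components zero.

On the ray, $g_1'(th)$ and $g_2'(th)$ are orthogonal to $e_3+e_4$ for all $t$, whereas $f'(0)$ is not. Thus $f'(0)$ is not a linear combination of the vectors $g_i^{(k)}[h]^{k-1}$ with $i\in I_1$ and $k\ge1$. The conclusion of [1, Theorem 3] fails at every order, even with multipliers of arbitrary sign.

The second example shows the gain from having the rule on every chart.

**Example 2.** Let $p=3$, $x\in\mathbb R^4$, $f=-x_3$, and
$$g_1=x_2-x_1^2,\qquad g_2=-x_2-x_1^2,\qquad g_3=x_1^2x_3-x_2x_4.$$
Each point $th$, $t>0$, is a feasible Karush–Kuhn–Tucker point with multiplier $(0,0,t^{-2})$. Conditions that only ask for an asymptotically stationary sequence along $h$, of the kind studied in [7, 8], therefore cannot reject $0$.

Take a step with $E=\{1,2,3\}$, $B=\{1\}$, and $w=0$, followed by a step with $E=\{3\}$. With $s=1+u_1$, this gives
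$$G_1=y,\qquad G_2=-2s^2-y,\qquad G_3=s^2u_3-(s^2+y)u_4.$$
The chart is regular, and $\gamma(t)=(t,t^2,0,0)$. All the vectors $g_i'(\gamma(t))$ are orthogonal to $e_3+e_4$, so (5) is impossible with $\lambda_0=1$. Theorem 1 shows that $0$ is not a local minimizer.

The last two examples explain the hypotheses and correct two points in [1].

**Example 3.** In $\mathbb R^3$, let
$$f=x_2-x_3+x_1^2+x_3^2,\qquad g=x_2^2+x_3(x_1^2+x_3^2).$$
On $S$ we have $x_3\le0$ and $|x_2|\le|x_3|+x_1^2+x_3^2$, so $0$ is a minimizer. Here
$$g'=0,\qquad g''h=0,\qquad g'''[h]^2=2e_3,\qquad g'''[h]^3=0.$$
Along the ray, these are the data of a constraint satisfying (ii) with $p=3$. Yet $f'(0)=e_2-e_3$ is not a multiple of $e_3$. The reduction stops at $G=u_2^2+O(t)$, where flatness fails.

Read literally, Definition 5 of [1] already makes the initial chart regular. If it is read as testing each constraint only at its own order, this example shows that vanishing of the lower derivatives along $h$ does not suffice in [1, Theorem 3].

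**Example 4.** In $\mathbb R^3$, let
$$f=x_2+|x_1|^{3/2},\qquad g_1=-x_3,\qquad g_2=x_3+x_2^4-x_1^7.$$
On $S$ we have $x_1\ge0$ and $|x_2|\le x_1^{7/4}$, so $0$ is a local minimizer. For each $\xi$ with $\xi_3=0$, the points $\alpha h+\alpha^{15/8}\xi$ are feasible for small $\alpha>0$. Hence $g$ is tangent 2-regular in the sense of [1].

However, $g''=0$, and $f'(0)=e_2$ is not a combination of $g_1'$ and $g_2'$. Thus $f\in C^1$ is insufficient both in assertion 3 above and in [1, Theorem 1].

## 3. GENERAL DEGENERATE CASE

We first show that a completed reduction loses no information. For each unit vector $h$ with $g'(x^*)h\le0$, start from the initial chart. At every chart that is not regular, choose one admissible set and pass to all the corresponding successors. A branch disappears if $W=\varnothing$.

**Definition 4.** The mapping $g$ is *$p$-reducible* at $x^*$ if these choices can be made so that every nonregular chart encountered has an admissible set. The regular charts reached are called *final*.

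**Theorem 2.** *Let $f\in C^2$ and $g\in C^{p+1}$, and let $g$ be $p$-reducible at $x^*$. For each final chart, the problem*
$$\text{minimize } F(t,u)=\frac{f(X(t,u))-f(x^*)}{t},\qquad\widehat G(t,u)\le0,\quad t\ge0,\tag{10}$$
*has $C^1$ data near the origin and satisfies MFCQ there. The point $x^*$ is a local minimizer of (1) if and only if every final chart, with its direction $h$, satisfies one of the following conditions:*

(a) $\langle f'(x^*),h\rangle>0$;

(b) *$\langle f'(x^*),h\rangle=0$, and the origin is a local minimizer of (10).*

*Proof.* The function $g_i\circ X$ is $C^{p+1}$ and is $O(t^{k_i})$, with $k_i\le p$. By Taylor's formula with integral remainder, $\widehat G_i$ extends to a $C^1$ function. The same argument applies to $F$. We have
$$\widehat G(0,u)=G(0,u),\qquad F(0,u)=\langle v,h+\varphi(0,u)\rangle.$$
Take $\xi$ with $\langle a_i,\xi\rangle<0$ for $i\in A$. For small $\varepsilon>0$, the direction $(\varepsilon,\xi)$ verifies MFCQ.

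Let $x^*$ be a local minimizer. Then $F\ge0$ at nearby feasible points of (10) with $t>0$. If $u$ is small and $G(0,u)\le0$, then $G(0,u+\sigma\xi)<0$ for small $\sigma>0$. By (9) and continuity, $F(0,u)\ge0$. Since $F(0,0)=\langle v,h\rangle$, either (a) or (b) holds.

Conversely, suppose that $x_j\in S$, $x_j\to x^*$, and $f(x_j)<f(x^*)$. Put $t_j=\|x_j-x^*\|$. After passing to a subsequence, $(x_j-x^*)/t_j\to h$, where $g'(x^*)h\le0$ and $\langle v,h\rangle\le0$. Applying Lemma 1 at most $m(p-1)$ times gives a subsequence passing through a final chart. Its points are feasible for (10) and satisfy $F(t_j,u_j)<0$. Both (a) and (b) fail for this chart. ∎

If a chart is not regular but is met by a feasible sequence, the rule with $\lambda_0=1$ survives in asymptotic form.

**Theorem 3.** *Under the assumptions of Theorem 1, let a feasible sequence $\bar x_j=X(t_j,\bar u_j)$ pass through a chart along $h$, not necessarily regular. Then there are $u_j\to0$ and $\ell_j\in\mathbb R^m_+$ such that the points $x_j=X(t_j,u_j)$ satisfy*
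$$f'(x^*)+g'(x_j)^{\mathrm T}\ell_j\to0$$
*and, for every $i$,*
$$\ell_{ji}\,g_i(x_j)=o(t_j),\qquad g_i(x_j)-g_i(\bar x_j)=o(t_j^{k_i}).$$

*Proof.* We begin with the usual penalty argument (cf. [13]), applied inside the chart. On a small closed ball $K$ about $0$, put
$$\psi_j(u)=\langle v,\varphi(t_j,u)\rangle+\|u\|^2,\qquad K_j=\{u\in K\mid\widehat G(t_j,u)\le0\}.$$
For large $j$, the set $K_j$ contains $\bar u_j$, so $\limsup_j\min_{K_j}\psi_j\le0$. Any limit point $u$ of points of the sets $K_j$ satisfies $h+\varphi(0,u)\in T$, and hence $\langle v,\varphi(0,u)\rangle\ge0$. Consequently, all minimizers of $\psi_j$ over $K_j$ tend to $0$.

For fixed $j$, minimize $\psi_j+\rho\|\widehat G(t_j,\cdot)_+\|^2$ over $K$. As $\rho\to\infty$, the minimizers approach the set of minimizers over $K_j$, and the penalty term tends to zero. We can therefore choose $\rho_j$ and minimizers $u_j\to0$ whose penalty terms tend to zero. These points are eventually interior to $K$. For $\ell_j=2\rho_j\widehat G(t_j,u_j)_+$, we obtain, at $(t_j,u_j)$,
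$$\nabla_u\Bigl(\langle v,\varphi\rangle+\sum_i\ell_{ji}\widehat G_i\Bigr)\to0,\qquad\ell_{ji}\widehat G_i\to0.\tag{11}$$

We now transfer (11) from a successor to the preceding chart. As in Lemma 2, divide the multipliers indexed by $E$ by $t_j$. The products $\ell_{ji}\widehat G_i$ and the $z$-gradient are unchanged. The $Y$-gradient is $o(1/t_j)$.

At the points in question, $Y=O(t_j)$. Flatness, estimate (3) with its gradient version, and $k_i<p$ give
$$\widehat G_i=O(t_j),\qquad\nabla_z\widehat G_i=O(t_j),\qquad\nabla_Y\widehat G_i\to c_i,\qquad i\in E.$$
By (4), the convex hull of these $Y$-gradients eventually contains the ball of radius $\kappa/2$ about $0$. We can thus cancel the $Y$-gradient by adding nonnegative numbers of size $o(1/t_j)$ to the multipliers indexed by $E$. This changes the $z$-gradient and the products $\ell_{ji}\widehat G_i$ by $o(1)$. So (11) holds in the preceding chart.

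In the initial chart, (11) gives the first two conclusions. The third follows from (3), since $u_j$ and $\bar u_j$ both tend to zero. ∎

For $p=2$, Theorem 3 requires no qualification of the constraints. Let $E$ be the union of the balanced sets of the initial chart. If it is nonempty, it is admissible. By Lemma 1, every feasible sequence $\bar x_j=x^*+t_jh+o(t_j)$ along a critical direction then has a subsequence accompanied by asymptotically stationary points $x_j$ with $g_i(x_j)-g_i(\bar x_j)=o(t_j^2)$ for all $i\in E$.
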